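# Sharp convergence rates for control parametrization with free switching points

Claude

*Autonomous unpublished manuscript*

**Abstract.** Control parametrization turns an optimal control problem into a finite or semi-infinite program whose size is proportional to the number $N$ of switching points. We determine the worst-case precision as a function of $N$, with no regularity assumption on the optimal control. For an affine system with one bounded input, $C^4$ vector fields, a $C^2$ cost and no state or terminal constraints, the error in the optimal value is $O(N^{-4})$. This order persists under terminal equality constraints that satisfy a rank condition. For any nonlinear system that is $C^2$ in the state and has a compact control set, every reachable point is approximated within $O(N^{-2})$. If the system is affine and the control set is convex, a uniform grid achieves this, even for noncommuting control fields. With $C^2$ constraints on the state at all times, and with their violation counted in the error, the two orders become 2 and 1. Examples show that none of the four orders can be improved.

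**Key words.** semi-infinite programming, control parametrization, switching points, reachable set, convergence rate

**AMS subject classifications.** 49M25, 90C34, 93B03, 65K10

## 1. Introduction

We study the optimal control problem

$$\min\ \varphi(x(1)),\qquad \dot x=f(x,u),\quad x(0)=x_0\in\mathbb R^n,\quad u(t)\in U, \tag{1.1}$$

subject to

$$g(x(t))\le0\quad\forall\,t\in[0,1],\ g\in\mathcal G,\qquad \psi(x(1))\le0\quad\forall\,\psi\in\mathcal T. \tag{1.2}$$

Controls are measurable, and the families $\mathcal G$ and $\mathcal T$ may be empty or infinite. We assume that the problem is feasible and denote its infimum by $V$. The functions $\varphi$ and $g$ have continuous first and second derivatives bounded by $L$, and each $\psi$ is $L$-Lipschitz. Two classes of systems are considered.

**(A1)** $U\subset\mathbb R^r$ is compact, and $f$, $D_xf$, $D_x^2f$ are continuous and bounded by $L$.

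**(A2)** $U=[-1,1]$ and $f=f_0+uf_1$, where $f_0$, $f_1$ and their derivatives up to order four are continuous and bounded by $L$.

Integral costs and smooth time dependence are covered by adding states. If all trajectories stay in a bounded set, the global bounds are obtained by a cutoff.

Control parametrization [14, 9] restricts $u$ to the set $\mathcal U_N$ of piecewise constant controls with at most $N$ pieces. The values and the switching points are the decision variables, and (1.2) makes the result a semi-infinite programming (SIP) problem. Ni, Ling, Qi, and Teo [10] motivate their large-scale SIP algorithm by the need for many switching points at high precision. We ask how many are needed. The precision is measured by

$$\varepsilon_N=\inf_{u\in\mathcal U_N}\max\Big\{0,\ \varphi(x(1))-V,\ \sup_{t,\,g}g(x(t)),\ \sup_\psi\psi(x(1))\Big\}. \tag{1.3}$$

The convergence theory in [14] gives no rate. First-order estimates are classical for convex and for switched systems [3, 11, 15]. Veliov obtained second order for linear systems [16]. For nonlinear affine systems, under structural hypotheses such as commuting control fields, he obtained order $3/2$ for reachable sets, and order 2 for convex reachable sets and for certain optimal values [17, 18]. Krastanov and Veliov [8] constructed a second-order scheme for two noncommuting fields. Other high-order results assume coercivity and a regular solution [4, 7]. Approximations of chattering controls by finitely many switchings are studied in [19, 2].

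We prove the following orders for $\varepsilon_N$ and show that each is sharp.

| System | No state constraints | State constraints |
|---|---|---|
| (A2) | $N^{-4}$, if $\mathcal T=\emptyset$ | $N^{-2}$ |
| (A1) | $N^{-2}$ | $N^{-1}$ (classical) |

The main results are the two entries without state constraints, Theorems 3.7 and 3.13. To our knowledge, neither was known without further hypotheses. Their constants depend only on $n$ and $L$, so chattering, singular arcs and abnormal extremals do not affect them.

In both cases, matching the control cell by cell gives one order less. For (A2), the remaining local error is carried by arcs of conics, and a stopping-time argument shows that these arcs have bounded total weight. For (A1), averaging a control destroys the motion generated by Lie brackets. We recover that motion by a time scaling that moves the trajectory by only $O(1/N)$.

Section 2 describes the two constructions and section 3 analyzes them. Section 4 derives the table and tests its sharpness. Section 5 contains comments.

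We write $h=1/N$, $t_k=kh$, and $I_k=[t_k,t_{k+1}]$ for $0\le k<N$. The bracket is $[Y,Z]=DZ\,Y-DY\,Z$, and $e^{sY}$ is the flow of $Y$. Unless stated otherwise, the constants $c,C>0$ and those in $O(\cdot)$ depend only on $n$ and $L$.

## 2. Two switching algorithms

Fix a control $u$ with trajectory $x$, and put $X_t=f(\cdot,u(t))$. Define the adjoint matrix by $\dot\Pi=-\Pi\,DX_t(x(t))$, $\Pi(1)=I$. For $p\in\mathbb R^n$ and a vector field $Z$, let $H_t(Z)=\langle p,\Pi(t)Z(x(t))\rangle$. Then

$$\frac{d}{dt}H_t(Z)=H_t([X_t,Z]). \tag{2.1}$$

First assume (A2) and $|p|\le L$. Let $w(t)=\int_0^tu$ and $z(t)=(t,w(t))$, and put $b_1=[f_1,f_0]$ and $b_{j+1}=[f_1,b_j]$. For $\tau\in[0,1]$, define a quadratic polynomial on the plane by

$$Q_\tau(z)=H_\tau(b_1)+\sum_{i=0}^1\eta_iH_\tau([f_i,b_1])+\frac12\sum_{i,j=0}^1\eta_i\eta_jH_\tau([f_i,[f_j,b_1]]),$$

where $(\eta_0,\eta_1)=z-z(\tau)$. The Jacobi identity gives $[f_0,[f_1,b_1]]=[f_1,[f_0,b_1]]$. Hence, by (2.1), the terms of $\partial_\tau Q_\tau$ of degree 0 and 1 in $\eta$ cancel, and

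$$|\partial_\tau Q_\tau(z)|\le C|z-z(\tau)|^2. \tag{2.2}$$

Let $\mathcal V_k$ be the set of piecewise linear 1-Lipschitz functions on $I_k$ that agree with $w$ at both ends. For $v\in\mathcal V_k$ with $\#v$ pieces, set

$$G_k(P,v)=\int_{I_k}\int_{w(t)}^{v(t)}P(t,y)\,dy\,dt,\qquad a_k(v)=G_k(1,v),\qquad e_k(v)=G_k(Q_{t_k},v)-h^5\,\#v.$$

Note that $|v-w|\le h$ and $|a_k(v)|\le h^2$.

**Algorithm 2.1** (one input).

*Step 1. (Relaxed selection)* In each $\mathcal V_k$ choose two elements and convex weights, such that the weighted means $\bar a_k$, $\bar e_k$ satisfy

$$\Big|\sum_{j\le k}\bar a_j\Big|\le Bh^2\quad\text{for all }k,\qquad \sum_k\bar e_k\ge-Bh^4. \tag{2.3}$$

*Step 2. (Rounding)* Call a cell undecided if both its weights are positive. While at least two cells are undecided, change the weights in the first two of them until one is decided. In doing so, keep the sum of their $\bar a_k$ fixed and do not decrease the sum of their $\bar e_k$. Decide a last remaining cell in favor of the larger $e_k$.

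*Step 3. (Output)* Join the chosen functions into $v$ and return $\tilde u=\dot v$.

Now assume (A1). Let $\mathcal F$ be the convex set of fields $\int f(\cdot,u)\,d\pi(u)$, where $\pi$ is a probability measure on $U$. Define

$$J_tZ=\big(\Pi Z(x(t)),\ \Pi\,DZ(x(t))\,\Pi^{-1}\big)\in\mathbb R^n\times\mathbb R^{n\times n}.$$

The map $t\mapsto J_tZ$ is Lipschitz, uniformly in $Z\in\mathcal F$. For a time-dependent field $Y$, put

$$\zeta^Y(t)=(\gamma(t),\Gamma(t))=\int_0^tJ_s(Y_s-X_s)\,ds,\qquad E(Y)=\int_0^1(\dot\gamma+\dot\Gamma\gamma)\,dt. \tag{2.4}$$

**Algorithm 2.2** (general systems).

*Step 1. (Time scaling and averaging)* For a measurable $\alpha$ with $|\alpha|\le1/2$ and $\int_0^1\alpha=0$, let $\tau(t)=\int_0^t(1+\alpha)$ and $I_k'=\tau^{-1}(I_k)$. Let $Y^\alpha$ be equal on $I_k$ to

$$\bar X_k=h^{-1}\int_{I_k'}(1+\alpha(t))X_t\,dt\in\mathcal F.$$

*Step 2. (Selection)* Choose $n+1$ such fields with $\|\zeta^Y\|_\infty\le Bh$, and convex weights $\theta_i$ with $|\sum_i\theta_iE(Y^{\alpha_i})|\le Bh^2$.

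*Step 3. (Splicing)* Switch among these fields a bounded number of times so that $E=O(h^2)$. Average the result on each cell $I_k$.

*Step 4. (Splitting)* On each cell, replace the field by a time-symmetric sequence of at most $2(n^2+n+1)$ controls from $U$.

*Remarks.* (1) Both algorithms transform a given control. They bound the size of the program that has to be solved, and they do not solve it.

(2) Section 3 shows that the selections are possible with $B=B(n,L)$. Steps 3 and 4 of Algorithm 2.2 are specified in the proof of Theorem 3.13.

(3) Several tools are borrowed. The rounding is the linear-dependence argument of [1]. Lemma 3.1 uses Goh's transformation [6], and the stopping time in Lemma 3.5 is in the manner of [5]. Time scaling is standard in control parametrization [9], and oscillating controls are a classical way to generate brackets [13].

## 3. Convergence analysis

### 3.1. Systems with one input

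Assume (A2).

**Lemma 3.1.** *Let $\tilde u$ be a control with trajectory $\tilde x$. Put $v(t)=\int_0^t\tilde u$, $\delta=v-w$ and $\Delta(t)=\int_0^t\delta$. If $\delta=O(h)$ and $\Delta=O(h^2)$ uniformly, then*

$$\tilde x=x+\delta f_1(x)+O(h^2). \tag{3.1}$$

*If also $\delta(1)=0$, then*

$$\langle p,\tilde x(1)-x(1)\rangle=\sum_kG_k(Q_{t_k},v)+O(h^4). \tag{3.2}$$

*Proof.* Write $\tilde x=e^{\delta f_1}(y)$. The curve $y$ follows the pullback of $X_t$ by $e^{\delta f_1}$, which is

$$X_t+\delta b_1+\tfrac12\delta^2b_2+\tfrac16\delta^3b_3+O(h^4).$$

Next write $y=e^{\Delta b_1}(q)$. This removes the term $\delta b_1$ and gives

$$\dot q=X_t(q)+Z_t(q)+O(h^4),\qquad Z_t=\Delta[b_1,X_t]+\tfrac12\delta^2b_2+\tfrac16\delta^3b_3.$$

Since $Z_t$ is $O(h^2)$ in $C^1$, we have $q-x=O(h^2)$, which proves (3.1). If $\delta(1)=0$, linearization along $x$ yields

$$\tilde x(1)-x(1)=\Delta(1)b_1(x(1))+\int_0^1\Pi Z_t(x)\,dt+O(h^4). \tag{3.3}$$

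Take the product with $p$ and integrate by parts using (2.1). The main terms become

$$\int_0^1H_t\big(\delta b_1+\tfrac12\delta^2b_2+\tfrac16\delta^3b_3\big)dt=\int_0^1\int_{w(t)}^{v(t)}Q_t(t,y)\,dy\,dt.$$

By (2.2), replacing $Q_t$ with $Q_{t_k}$ costs $O(h^5)$ on each cell. ∎

Write a quadratic polynomial as $P(z)=\frac12(z,1)^TM(z,1)$ with $M$ symmetric. Call $P$ *regular* if both $M$ and $\nabla^2P$ are nonsingular. Call a 1-Lipschitz function $v$ *optimal for $P$* if it maximizes $\int\int_0^{v(t)}P\,dy\,dt$ among 1-Lipschitz functions with the same end values. Maximizers exist by compactness, and their restrictions to subintervals are optimal.

**Lemma 3.2.** *If $v$ is optimal for a regular $P$, then its graph consists of segments and arcs of $\{P=0\}$, whose number is bounded by an absolute constant.*

*Proof.* Let $\beta(t)=P(t,v(t))$. Where $\beta>0$, the function $v$ is on each short interval the largest one with its end values. Thus on a component of $\{\beta>0\}$ it has slope $1$ and then slope $-1$, and either part may be missing. On a component of $\{\beta<0\}$ the order is reversed. It suffices to bound the number of these components.

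We use a comparison principle. Suppose that $v'$ is optimal for $P'$, and that $v>v'$ on an open interval with equality at its ends. For the enclosed region $R$, optimality gives $\iint_RP\ge0\ge\iint_RP'$. Hence

$$P'>P\text{ on }R\text{ is impossible.} \tag{3.4}$$

Move the origin to the center of the conic, so that $P$ is a quadratic form plus a constant $\kappa\ne0$. For $\rho>1$, the function $v_\rho(t)=v(\rho t)/\rho$ is optimal for $P+\kappa(\rho^{-2}-1)$. By (3.4), one of the sign patterns $+,-,+$ and $-,+,-$ is impossible for $v_\rho-v$, according to the sign of $\kappa$.

On $t>0$, this difference has the sign of $\theta(\rho t)-\theta(t)$, where $\theta(t)=v(t)/t$. Four successive alternating strict rises and falls of $\theta$ would produce both patterns for $\rho$ close to 1. Therefore each set $\{\theta>\theta_0\}$ or $\{\theta<\theta_0\}$ has at most two components. The same holds on $t<0$.

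The functions $P_\pm=\partial_tP\pm\partial_yP$ are linear forms. We can thus split the time interval into boundedly many open intervals, on each of which $P_+$ and $P_-$ have constant signs (possibly zero) along the graph. On such an interval,

$$\dot\beta=\tfrac12(1+\dot v)P_++\tfrac12(1-\dot v)P_-.$$

Call a component of $\{\beta\neq0\}$ interior if both its ends lie in this interval. There are three cases.

* If $P_+P_-\ge0$, then $\beta$ is monotone and there is no interior component.
* If $P_+<0<P_-$, then $|\beta|$ first decreases and then increases on each component. Again there is no interior component.
* If $P_+>0>P_-$, then each interior component contains segments of both slopes. Three such components would give two segments of slope $1$ with one of slope $-1$ between them. The function $v'(t)=v(t+\epsilon)-\epsilon\le v(t)$ is optimal for $P'(z)=P(z+(\epsilon,\epsilon))$. For small $\epsilon>0$, it meets $v$ on both outer segments and lies strictly below $v$ on the middle one. Also $P'>P$ near this part of the graph. This contradicts (3.4), so there are at most two interior components. ∎

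For regular $P$, define its weight at cell $k$ by

$$\nu_k(P)=|\det M|^{2/3}\int_{\{P=0,\ |z-z(t_k)|\le2h\}}|\nabla P|^{-5/3}\,ds,$$

where $ds$ is arc length.

**Lemma 3.3.** *For regular $P$ there is $v\in\mathcal V_k$ with*

$$G_k(P,v)-h^5\,\#v\ge-Ch^4\big(h+h^{2/5}\nu_k(P)^{3/5}\big).$$

*Proof.* Take a function that is optimal for $P$ and has the end values of $w$. It has $G_k\ge0$. For each of its boundedly many conic arcs, let $\mu=|\det M|^{2/5}\int ds/|\nabla P|$. Hölder's inequality gives $\mu\le Ch^{2/5}\nu_k(P)^{3/5}$.

The quantity $\mu$ is invariant under area-preserving affine maps. Such a map brings $P$ to the form $\pm\frac\lambda2(z_1^2\pm z_2^2-\rho^2)$ with $\lambda>0$. Parametrize the arc by $\rho(\cos\phi,\sin\phi)$ or by $\pm\rho(\cosh\phi,\sinh\phi)$. Then $\mu$ equals $(\lambda\rho^4)^{1/5}$ times the length of the parameter interval.

Divide that interval into $m\ge4$ parts of equal length $2\epsilon$, and replace each part of the arc by its two end tangents. The new function is still 1-Lipschitz.

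For a circle, $\epsilon\le\pi/4$, each enclosed region has area $\rho^2(\tan\epsilon-\epsilon)$, and $|P|\le\frac12\lambda\rho^2\tan^2\epsilon$ there. For a hyperbola, the corresponding quantities are $\rho^2(\epsilon-\tanh\epsilon)$ and $\frac12\lambda\rho^2\tanh^2\epsilon$. In both cases $G_k$ changes by at most $Cm\lambda\rho^4\epsilon^5\le C\mu^5/m^4$. Choose $m=4+\lceil\mu/h\rceil$. ∎

Let $\sigma(M)$ denote the smallest singular value of $M$.

**Lemma 3.4.** *Let $M$ be a nonsingular symmetric $3\times3$ matrix and $\Sigma=\{q:|q|=1,\ q^TMq=0\}$. Then*

$$|\det M|^{2/3}\int_\Sigma|Mq|^{-5/3}\,ds\le C\sigma(M)^{1/3}.$$

*Proof.* If $\Sigma$ is nonempty, we may take $M=\operatorname{diag}(m_1,m_2,-m_3)$ with all $m_i>0$. Then $\Sigma$ is traced by $\pm y/|y|$, where $y_i=\chi_i/\sqrt{m_i}$ and $\chi=(\cos\phi,\sin\phi,1)$. Moreover,

$$ds=\frac{|y\times y'|}{|y|^2}\,d\phi=|\det M|^{-1/2}\frac{|My|}{|y|^2}\,d\phi.$$

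The left side therefore equals $2|\det M|^{1/6}\int_0^{2\pi}(|y||My|^2)^{-1/3}d\phi$.

Let $m_i=\sigma(M)$, and let $j,k$ be the other two indices. Then $|y|\ge|\chi_i|/\sqrt{m_i}$ and $|My|^2\ge\sqrt{m_jm_k}\,|\chi_j\chi_k|$. Thus

$$|y||My|^2\ge|\cos\phi\sin\phi|\,|\det M|^{1/2}/\sigma(M).$$

Since $|\cos\phi\sin\phi|^{-1/3}$ is integrable, the bound follows. ∎

The next lemma supplies the additional order.

**Lemma 3.5.** *Let $P_k$, $k\in S\subset\{0,\dots,N-1\}$, be regular. Suppose that, for all $j,k\in S$ and all $z$,*

$$\|\nabla^2P_k\|\le\Lambda,\qquad |P_j(z)-P_k(z)|\le\Lambda|t_j-t_k|\big(|z-z(t_k)|+|t_j-t_k|\big)^2. \tag{3.5}$$

*Then $\sum_{k\in S}\nu_k(P_k)\le C\Lambda^{1/3}$.*

*Proof.* We use coordinates $z=z(t_k)+\ell\eta$. The weights are unchanged in these coordinates, because the determinant, the gradient and arc length scale by $\ell^4$, $\ell$ and $\ell^{-1}$. Let $\sigma_k(\ell)$ be the smallest singular value of the matrix of $P_k$ in these coordinates. Setting the leading $2\times2$ block to zero makes that matrix singular, so $\sigma_k(1)\le\Lambda$.

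Fix a large absolute constant $K$. By continuity, for each $k\in S$ at least one of the following holds:

(i) $\sigma_k(\ell_k)=K\Lambda\ell_k^3$ for some $\ell_k\in[h,1]$;

(ii) $\sigma_k(h)<K\Lambda h^3$.

Consider (i), with $\ell=\ell_k$. For $j\in S$ with $|t_j-t_k|\le\ell$, let $M_j$ be the matrix of $P_j$ in the coordinates $\eta$. The disc that defines $\nu_j$ lies in $|\eta|\le4$. By (3.5), $\|M_i-M_j\|\le C\Lambda\ell^2|t_i-t_j|$ for any two such indices.

Define $T_j=(M_k^{-1}M_j)^{1/2}$ by the binomial series. Each $M_kT_j$ is symmetric, so

$$T_j^TM_kT_j=M_j,\qquad T_k=I,\qquad \|T_i-T_j\|\le\frac{C|t_i-t_j|}{K\ell}.$$

The map $\Psi_j(\eta)=T_j(\eta,1)/|T_j(\eta,1)|$ is bi-Lipschitz on $|\eta|\le4$, with absolute constants. It sends the conic $P_j=0$ into the curve $\Sigma$ of $M_k$. On that conic,

$$M_j(\eta,1)=(\nabla_\eta P_j,\ -\eta^T\nabla_\eta P_j),$$

and so $|M_k\Psi_j(\eta)|\le C|\nabla_\eta P_j|$. Also $|\det M_j|\le C|\det M_k|$. Hence $\nu_j(P_j)$ is at most a constant times the left side of Lemma 3.4 for $M_k$, with the integral restricted to the image of the $j$th disc.

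These images have bounded overlap. Indeed, for $\eta$ in the $i$th disc and $\eta'$ in the $j$th,

$$|\Psi_i(\eta)-\Psi_j(\eta')|\ge c\,\frac{|t_i-t_j|-4h}{\ell}-\frac{C|t_i-t_j|}{K\ell},$$

which is positive for $|i-j|\ge8$ when $K$ is large. Lemma 3.4 now gives

$$\sum_{j\in S,\ |t_j-t_k|\le\ell_k}\nu_j(P_j)\le C\Lambda^{1/3}\ell_k.$$

The intervals $[t_k-\ell_k,t_k+\ell_k]$ lie in $[-1,2]$. A minimal subfamily with the same union covers no point more than twice. So the indices of type (i) contribute at most $C\Lambda^{1/3}$.

For an index of type (ii), the same comparison with $\ell=h$ and $j=k$ gives $\nu_k(P_k)\le C\Lambda^{1/3}h$. There are at most $1/h$ such indices. ∎

**Lemma 3.6.** *Step 1 of Algorithm 2.1 can be carried out with $B=B(n,L)$.*

*Proof.* Let $c_0,\dots,c_{N-1}$ be real numbers, and put $\operatorname{Var}c=\sum_k|c_{k+1}-c_k|$. We first find $v_k\in\mathcal V_k$ with

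$$\sum_k\big(e_k(v_k)-c_ka_k(v_k)\big)\ge-C_1(h^4+h^2\operatorname{Var}c). \tag{3.6}$$

Regular polynomials are dense, so we can choose regular $P_k$ with $|P_k-Q_{t_k}+c_k|\le h^3+h|z-z(t_k)|^2$ everywhere. Set

$$m_k=1+\max_{j\ne k}\frac{|c_j-c_k|}{h^3|j-k|},\qquad \bar m=1+\frac{\operatorname{Var}c}{h^2},\qquad S_i=\{k:2^i\le m_k<2^{i+1}\}.$$

The weak-type Hardy–Littlewood inequality, applied to the sequence $|c_{k+1}-c_k|$, gives $h|S_i|\le C2^{-i}\bar m$. For $j,k\in S_i$ we have $|c_j-c_k|\le2^{i+1}|t_j-t_k|^3$. Together with (2.2), this shows that (3.5) holds on $S_i$ with $\Lambda=C2^i$. By Hölder's inequality and Lemma 3.5,

$$\sum_kh^{2/5}\nu_k(P_k)^{3/5}\le C\sum_{i\ge0}(2^{-i}\bar m)^{2/5}\,2^{i/5}\le C\bar m.$$

Summing Lemma 3.3 over $k$ proves (3.6).

Now allow arbitrary finite mixtures in each cell. The resulting vectors of partial sums $s_k=\sum_{j\le k}\bar a_j$ and totals $e=\sum_k\bar e_k$ form a convex set. Suppose that none satisfies (2.3). Separation gives $\lambda_*\ge0$ and $\lambda\in\mathbb R^N$, not both zero, such that

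$$\lambda_*e-\sum_k\lambda_ks_k\le-B(\lambda_*h^4+h^2\|\lambda\|_1)$$

on this set. Fine interpolants of $w$ make all $s_k$ arbitrarily small, so $\lambda_*>0$. Normalize $\lambda_*=1$ and take $c_k=\sum_{j\ge k}\lambda_j$. For $B>C_1$, this contradicts (3.6).

Finally, maximizing $\bar e_k$ over the weights with $\bar a_k$ fixed is a linear program with two equations. It has a solution with at most two positive weights. ∎

**Theorem 3.7.** *Assume (A2) and $\mathcal G=\mathcal T=\emptyset$. For every $N$ there is a control with at most $CN$ constant pieces and cost at most $V+CN^{-4}$.*

*Proof.* Consider Algorithm 2.1 for any $u$ and $p$. During the rounding, $\sum_{j\le k}\bar a_j$ is unchanged as long as two of the cells $0,\dots,k$ are undecided. Afterwards only one term changes, by at most $2h^2$. Thus $\Delta=O(h^2)$. The sum of the $\bar e_k$ does not decrease. Lemma 3.1 gives

$$\tilde x(1)-x(1)=O(h^2),\qquad \langle p,\tilde x(1)-x(1)\rangle\ge h^5\,\#v-Ch^4. \tag{3.7}$$

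An optimal $u$ exists, since the system is affine and $U$ is convex and compact. Take this $u$ and $p=-\nabla\varphi(x(1))$. By Taylor's formula,

$$0\le\varphi(\tilde x(1))-V\le Ch^4-h^5\,\#v.$$

This bounds both the error and the number of pieces. ∎

Terminal equalities can be restored by moving the switching points. Let $\alpha_1,\dots,\alpha_l$ be smooth functions on $[0,1]$ with mean zero. For small $s\in\mathbb R^l$, let $x_s$ be the trajectory of $u$ for the system $\dot x=(1+\sum_js_j\alpha_j(t))f(x,u)$.

**Corollary 3.8.** *Assume (A2), and let the only constraint be $\psi(x(1))=0$, with $\psi\in C^2(\mathbb R^n,\mathbb R^l)$. Suppose that, for an optimal $u$ and some such $\alpha_j$, the map $s\mapsto\psi(x_s(1))$ has a nonsingular Jacobian at 0. Then for large $N$ there is a feasible control with at most $CN$ pieces and cost at most $V+CN^{-4}$. Here $C$ depends on the problem.*

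*Proof.* Choose $\mu$ so that, for $\mathcal L=\varphi+\mu^T\psi$, the function $s\mapsto\mathcal L(x_s(1))$ is stationary at 0. Run Algorithm 2.1 with $p=-\nabla\mathcal L(x(1))$, enlarging $L$ if necessary. Let $\tilde x_s$ be the trajectory of $\tilde u$ for the scaled system.

With time as an extra state, the scaled system satisfies (A2). In (3.3), the coefficients of $\Delta$, $\delta^2$ and $\delta^3$ are Lipschitz in $s$. Hence

$$\tilde x_s(1)-x_s(1)=\tilde x(1)-x(1)+O(h^2|s|+h^4).$$

Brouwer's theorem gives $s=O(h^2)$ with $\psi(\tilde x_s(1))=0$. After a change of time, the original system reaches $\tilde x_s(1)$ with $\#v$ pieces. Since $\langle p,x_s(1)-x(1)\rangle=O(|s|^2)$, (3.7) yields

$$0\le\varphi(\tilde x_s(1))-V=\mathcal L(\tilde x_s(1))-\mathcal L(x(1))\le Ch^4-h^5\,\#v.\qquad∎$$

**Theorem 3.9.** *Assume (A2). For every control $u$ there is a control $\tilde u$, constant on each $I_k$, such that $|\tilde x(1)-x(1)|\le Ch^2$ and*

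$$\max_tg(\tilde x(t))\le\max_tg(x(t))+Ch^2\qquad\forall\,g\in\mathcal G.$$

*Proof.* Let $v$ be linear on each $I_k$ and equal to $w$ at 0 and 1, with $v(t_k)=h^{-1}\int_{t_k-h/2}^{t_k+h/2}w$ at the interior nodes. Then $v$ is 1-Lipschitz, and we take $\tilde u=\dot v$. We have $v(t)=\int w\,d\pi_t$ for a probability measure $\pi_t$ with mean $t$, supported within $3h/2$ of $t$. Also

$$\int_0^{t_k}v=\tfrac h2w(0)+\int_{h/2}^{t_k-h/2}w+\tfrac h2v(t_k)\qquad(k\ge1).$$

So $\delta=O(h)$ and $\Delta=O(h^2)$, and (3.1) gives the endpoint estimate. For $s$ in the support of $\pi_t$,

$$x(s)=x(t)+(s-t)f_0(x(t))+(w(s)-w(t))f_1(x(t))+O(h^2).$$

Integrating and using (3.1), we get $\tilde x(t)=\int x\,d\pi_t+O(h^2)$. Taylor's formula at $x(t)$ then gives $g(\tilde x(t))=\int g(x)\,d\pi_t+O(h^2)$. ∎

### 3.2. General systems

Assume (A1).

**Lemma 3.10.** *Let $Y$ be a time-dependent field that is bounded by $2L$ together with its first two derivatives in $x$, and let $y$ be its trajectory from $x_0$. If $\|\zeta^Y\|_\infty\le\rho$, then $\|y-x\|_\infty\le C\rho$ and*

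$$y(1)-x(1)=E(Y)+O(\rho^2).$$

*Proof.* The function $e=\Pi(y-x)$ satisfies $\dot e=\dot\gamma+\dot\Gamma e+R$, where $|R|\le C\min\{|e|,|e|^2\}$ and $\dot\Gamma$ is bounded. Gronwall's inequality gives $|e|\le C\rho$. Thus $q=e-\gamma$ has $q(0)=0$ and $|\dot q|\le C\rho$. Integration by parts gives $\int_0^1\dot\Gamma q=O(\rho^2)$. Integrating the equation for $e$ proves the formula. ∎

The following lemma says that reweighting a velocity can generate a large multiple of the area that local averaging can destroy, up to $O(h^2)$.

**Lemma 3.11.** *Let $\xi:[0,1]\to\mathbb R^d$ be measurable with $|\xi|\le1$, and let $\omega$ be a skew form of norm at most 1. Put*

$$W=\iint_{|s-t|\le2h}|\omega(\xi_s,\xi_t)|\,ds\,dt.$$

*For each $A\ge4d$ there is a measurable $\alpha$ with $|\alpha|\le1/4$ such that $\zeta(t)=\int_0^t\alpha\xi$ satisfies*

$$\|\zeta\|_\infty\le3Ah,\qquad \int_0^1\omega(\zeta,\dot\zeta)\,dt\ge\frac{A}{64d}W-A^2h^2.$$

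*Proof.* Consider two partitions of $[0,1]$ by grids of spacing $4h$, shifted against each other by $2h$. Any two times within $2h$ share an interval of one of them. So for one partition $\{K_j\}$, the numbers $W_j=\iint_{K_j^2}|\omega(\xi_s,\xi_t)|$ have sum at least $W/2$.

Put $\chi(t,s)=\operatorname{sign}\omega(\xi_s,\xi_t)$ and

$$\Omega_j=\frac1{16Ah^2}\iint_{K_j^2}\chi(t,s)\,\xi_t\xi_s^T\,ds\,dt.$$

This matrix is skew, and $\|\Omega_j\|\le1/A$. Starting from a unit vector $q_0$, define

$$q_{j+1}-q_j=\Omega_jm_j,\qquad m_j=\tfrac12(q_j+q_{j+1})=(I-\tfrac12\Omega_j)^{-1}q_j.$$

The map $q_j\mapsto q_{j+1}$ is a Cayley transform, so it is orthogonal. For $t\in K_j$, set

$$\alpha(t)=\frac1{16h}\int_{K_j}\chi(t,s)\langle\xi_s,m_j\rangle\,ds.$$

Then $|\alpha|\le1/4$ and $\int_{K_j}\alpha\xi=Ah(q_{j+1}-q_j)$. Thus $\zeta=Ah(q_j-q_0)$ at the left end of $K_j$, which proves the bound on $\zeta$. Separating the value at the left end from the variation inside each interval gives

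$$\int_0^1\omega(\zeta,\dot\zeta)\,dt\ge A^2h^2\Big(\sum_j\omega(m_j,\Omega_jm_j)-1\Big)-\frac1{16}\sum_jW_j. \tag{3.8}$$

Let $q_0$ run through an orthonormal basis $\{\epsilon_i\}$. Then $q_j$ also runs through an orthonormal basis, and

$$\sum_{q_0}m_jm_j^T=R_j:=(I-\tfrac14\Omega_j^2)^{-1}=I+\tfrac14\Omega_j^2R_j,\qquad\|R_j\|\le1.$$

From the definition of $\Omega_j$,

$$\sum_i\omega(\epsilon_i,\Omega_j\epsilon_i)=\frac{W_j}{16Ah^2},\qquad |\omega(\Omega_ja,\Omega_jb)|\le\frac{W_j|a||b|}{16A^2h^2}.$$

It follows that

$$\sum_{q_0}\omega(m_j,\Omega_jm_j)=\sum_i\omega(R_j\epsilon_i,\Omega_j\epsilon_i)\ge\Big(1-\frac d{4A^2}\Big)\frac{W_j}{16Ah^2}\ge\frac{3W_j}{64Ah^2}.$$

For some $q_0$, the right side of (3.8) is therefore at least $\big(\frac{3A}{64d}-\frac1{16}\big)\sum_jW_j-A^2h^2$. Since $A\ge4d$ and $\sum_jW_j\ge W/2$, the claim follows. ∎

**Lemma 3.12.** *For each unit vector $p$, Step 1 of Algorithm 2.2 can produce a field $Y=Y^\alpha$ with $\|\zeta^Y\|_\infty\le Ch$ and $\langle p,E(Y)\rangle\ge-Ch^2$.*

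*Proof.* Let $\xi_t=J_tX_t$ and $\omega((a,F),(a',F'))=\langle p,F'a-Fa'\rangle$, and define $W$ as in Lemma 3.11. From (2.1) and (2.4),

$$\frac d{dt}H_t(Z)=\omega(\xi_t,J_tZ), \tag{3.9}$$

$$\langle p,E(Y)\rangle=\langle p,\gamma(1)\rangle+\frac12\int_0^1\omega(\zeta^Y,\dot\zeta^Y)\,dt+O(\|\zeta^Y\|_\infty^2). \tag{3.10}$$

Apply Lemma 3.11 to fixed multiples of $(1,\xi_t)$ and $\omega$, where $\omega$ ignores the new coordinate. Until $A$ is fixed, all constants are independent of $A$. The new coordinate gives $\int_0^t\alpha=O(Ah)$.

Subtract from $\alpha$ its mean, which is $O(Ah)$. This changes $\int_0^t\alpha\xi$ by a function with derivative $O(Ah)$. By integration by parts, the area changes by $O(A^2h^2)$. The new $\alpha$ is admissible in Step 1, and $\zeta^1=(\gamma^1,\Gamma^1)=\int_0^t\alpha\xi$ satisfies

$$\zeta^1=O(Ah),\qquad \tau(t)-t=O(Ah),\qquad \int_0^1\omega(\zeta^1,\dot\zeta^1)\ge cAW-CA^2h^2.$$

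These properties also hold for $-\alpha$, so we may assume $\langle p,\gamma^1(1)\rangle\ge0$.

Put $\lambda=1+\alpha$. The field $\tilde Y_t=\lambda(t)\bar X_k$, $t\in I_k'$, is a time change of $Y$ and has the same endpoint. We have $\zeta^{\tilde Y}=\zeta^1+\zeta^2$, where

$$\dot\zeta^2=\lambda J_t(\bar X_k-X_t)\quad\text{on }I_k'.$$

Each $I_k'$ has length at most $2h$, and $\int_{I_k'}\lambda(\bar X_k-X_t)\,dt=0$. Therefore $\int_{I_k'}\dot\zeta^2=O(h^2)$ and $\zeta^2=O(h)$. For $s,t\in I_k'$ we also have

$$J_sX_t=\xi_t+O(h),\qquad J_s\bar X_k=h^{-1}\int_{I_k'}\lambda\xi+O(h). \tag{3.11}$$

Let $s_k$ be the left end of $I_k'$. By (3.9) and (3.11), the linear term of $\zeta^2$ is

$$\langle p,\gamma^2(1)\rangle=\sum_k\int_{I_k'}\lambda(t)\int_{s_k}^t\omega\big(\xi_s,J_s(\bar X_k-X_t)\big)\,ds\,dt=O(W+h^2).$$

For the quadratic term, put $\eta=2\zeta^1+\zeta^2$. Integration by parts gives

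$$\int_0^1\omega(\zeta^{\tilde Y},\dot\zeta^{\tilde Y})=\int_0^1\omega(\zeta^1,\dot\zeta^1)+\int_0^1\omega(\eta,\dot\zeta^2)+O(Ah^2).$$

On $I_k'$, write $\eta(t)=\eta(s_k)+\int_{s_k}^t\dot\eta$. The first part contributes $O(Ah^3)$ per cell. By (3.11), the second contributes $O(W+h^2)$ in total. Lemma 3.10 and (3.10), applied to $\tilde Y$, now give

$$\langle p,y(1)-x(1)\rangle\ge(cA-C)W-CA^2h^2.$$

Fix $A=A(n,L)$ so large that the coefficient of $W$ is nonnegative. Finally,

$$\zeta^Y(\tau(t))=\int_0^tJ_{\tau(s)}\tilde Y_s\,ds-\int_0^{\tau(t)}\xi_s\,ds=\zeta^{\tilde Y}(t)+O(h).$$

Thus $\zeta^Y=O(h)$, and Lemma 3.10 applied to $Y$ finishes the proof. ∎

We shall use the theorem of Stromquist and Woodall [12] in the following form. Given $m$ nonatomic probability measures on $[0,1]$ and $\theta\in[0,1]$, there is a union of at most $m$ intervals to which each measure gives mass $\theta$.

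**Theorem 3.13.** *Assume (A1). For every measurable control $u$ and every $N$, there is a control $\tilde u$ with at most $2(n^2+n+1)N$ constant pieces such that*

$$|\tilde x(1)-x(1)|\le CN^{-2},\qquad \|\tilde x-x\|_\infty\le CN^{-1}.$$

*If $f$ is affine in $u$ and $U$ is convex, then $\tilde u$ can be taken constant on each $I_k$.*

*Proof.* By Lemma 3.12 and separation, the convex hull of the vectors $E(Y^\alpha)$ with $\|\zeta^{Y^\alpha}\|_\infty\le Ch$ contains a point of norm $O(h^2)$. Carathéodory's theorem gives Step 2 of Algorithm 2.2.

For Step 3, consider two fields $Y,Y'$ with $\zeta^Y,\zeta^{Y'}=O(h)$, and a weight $\theta$. Let $F$ be the difference of the integrands of $E(Y)$ and $E(Y')$ in (2.4). Apply [12] to Lebesgue measure and to the $n$ probability measures with densities proportional to $1+\|F\|_\infty+F_i$. We obtain a union $S$ of at most $n+1$ intervals with $\int_SF=\theta\int_0^1F$.

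Let $Y''=Y$ on $S$ and $Y''=Y'$ elsewhere. On each of boundedly many intervals, $\zeta^{Y''}$ differs from $\zeta^Y$ or $\zeta^{Y'}$ by a constant of size $O(h)$. The increment of $\Gamma$ over such an interval is also $O(h)$. Hence

$$\zeta^{Y''}=O(h),\qquad E(Y'')=\theta E(Y)+(1-\theta)E(Y')+O(h^2).$$

After $n$ splices we have $E=O(h^2)$, and Lemma 3.10 gives both estimates for the resulting field. This field is nonconstant on only $O(1)$ cells. Averaging it on one cell changes the subsequent trajectory by $O(h^2)$. We thus obtain a field with constant values $Y_k\in\mathcal F$ on the cells, whose trajectory $y$ satisfies both estimates. In the affine convex case, $Y_k=f(\cdot,u_k)$ with $u_k\in U$, and we are done.

For Step 4, Carathéodory's theorem gives $n^2+n+1$ controls $u_i$ and convex weights $\theta_i$ such that $\sum_i\theta_if(\cdot,u_i)$ has the same value and Jacobian as $Y_k$ at $y(t_k)$. Apply these controls for times $\theta_ih/2$, first in order and then in reverse order. Starting from $y(t_k)$, this sequence and the flow of $Y_k$ both end at

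$$y(t_k)+hY_k+\tfrac12h^2DY_k\,Y_k+O(h^3).$$

By Gronwall's inequality, the local errors add up to $O(h^2)$ at the nodes. Between nodes the error is $O(h)$. ∎

## 4. Consequences and test problems

### 4.1. Precision of the parametrized problem

**Corollary 4.1.** *Under (A1), $\varepsilon_N\le CN^{-1}$, and $\varepsilon_N\le CN^{-2}$ if $\mathcal G=\emptyset$. Under (A2), $\varepsilon_N\le CN^{-2}$, and $\varepsilon_N\le CN^{-4}$ if $\mathcal G=\mathcal T=\emptyset$.*

*Proof.* Use Theorem 3.7 for the last bound. For the others, apply Theorems 3.13 and 3.9 along a minimizing sequence of feasible controls. In each case, first divide $N$ by the constant in the number of pieces. Bounded values of $N$ are covered by enlarging $C$. ∎

Theorem 3.13 also says that the set reachable with $\mathcal U_N$ is within Hausdorff distance $O(N^{-2})$ of the full reachable set. For an affine system with convex $U$, the same holds for the discrete reachable set of Heun's method with one control value per step, since its local error for a constant control is $O(h^3)$.

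### 4.2. Test problems

The following problems are analyzed exactly. Their polynomial data satisfy our assumptions after a cutoff. We write $\ell_1,\dots,\ell_N$ for the lengths of the pieces and use $\sum_i\ell_i^{m+1}\ge N^{-m}$.

**Problem I.** Let $\dot y=u\in[-1,1]$, $y(0)=0$, and $d(t)=y(t)-t^2/2$.

Minimize $\int_0^1d^2$. Here $V=0$. On a piece of length $\ell$, the function $y$ is affine, so $\int d^2\ge\ell^5/720$. Hence $\varepsilon_N\ge N^{-4}/720$.

Next minimize $\int_0^1d$ subject to $d\ge0$. Again $V=0$. Precision $\varepsilon$ implies $\int_0^1|d|\le3\varepsilon$, while each piece has $\int|d|\ge\ell^3/32$. Hence $\varepsilon_N\ge N^{-2}/96$. Both orders for (A2) are sharp.

**Problem II.** Let $\dot y=u\in\{-1,1\}$ and $y(0)=0$.

For the cost $\int_0^1y^2$, we have $V=0$, and each piece costs at least $\ell^3/12$. Hence $\varepsilon_N\ge N^{-2}/12$.

For the cost $\int_0^1y$ with the constraint $y\ge0$, we have $V=0$, and each piece has $\int|y|\ge\ell^2/4$. Hence $\varepsilon_N\ge N^{-1}/12$. Both orders for (A1) are sharp.

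**Problem III.** Let $\dot y=u\in[-1,1]^2$, and write $y\wedge u=y_1u_2-y_2u_1$. The data below depend on $N$, but $L$ does not.

Take $\kappa=1/(2N)$ and $y(0)=(\kappa/2,0)$, and minimize $\int_0^1(|y|^2-\kappa\,y\wedge u)$. Circling the origin at unit speed shows that $V\le-\kappa^2/4$. A piece lying on a line at distance $\rho$ from the origin costs at least

$$\ell(\rho^2-\kappa|u|\rho)+\frac{|u|^2\ell^3}{12}\ge|u|^2\Big(\frac{\ell^3}{12}-\frac{\kappa^2\ell}4\Big)\ge-\frac{\kappa^3}3.$$

Hence $\varepsilon_N\ge\kappa^2/4-N\kappa^3/3=N^{-2}/48$.

Next take $\kappa=1/(10N)$ and $y(0)=(\kappa,0)$, and minimize $-\int_0^1y\wedge u$ subject to $|y_1|,|y_2|\le\kappa$. Circling gives $V\le-\kappa$. If the violation is at most $\kappa/2$, each piece costs at least $-4.5\kappa^2$, so the total cost is at least $-0.45\kappa$. Hence $\varepsilon_N\ge\kappa/2=N^{-1}/20$.

Thus the uniform bounds for (A1) are already sharp for affine systems with two inputs in a box.

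## 5. Comments

To reach precision $\varepsilon$ in the four classes of the table, the worst-case number of switching points has order $\varepsilon^{-1/4}$, $\varepsilon^{-1/2}$, $\varepsilon^{-1/2}$ and $\varepsilon^{-1}$, reading by rows. In each row, the semi-infinite state constraint squares the number of decision variables. This quantifies the need for large-scale SIP methods such as that of [10].

The results concern the best control with $N$ pieces. They do not guarantee that a local method finds it, and the constants have not been optimized. Except in Corollary 3.8, constraints are satisfied up to the stated precision rather than exactly.

Two questions remain open. For one input with arbitrary terminal constraints, we have proved only order 2. We do not know whether the reachable set itself is always approximated to order 4. We also do not know whether Theorem 3.7 extends to several commuting inputs in a polytope, since Lemmas 3.2–3.5 rely on plane geometry.

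## References

[1] I. Bárány and V. S. Grinberg, *On some combinatorial questions in finite-dimensional spaces*, Linear Algebra Appl., 41 (1981), pp. 1–9.

[2] M. Caponigro, R. Ghezzi, B. Piccoli, and E. Trélat, *Regularization of chattering phenomena via bounded variation controls*, IEEE Trans. Automat. Control, 63 (2018), pp. 2046–2060.

[3] A. L. Dontchev and E. M. Farkhi, *Error estimates for discretized differential inclusions*, Computing, 41 (1989), pp. 349–358.

[4] A. L. Dontchev, W. W. Hager, and V. M. Veliov, *Second-order Runge–Kutta approximations in control constrained optimal control*, SIAM J. Numer. Anal., 38 (2000), pp. 202–226.

[5] C. Fefferman and D. H. Phong, *On positivity of pseudo-differential operators*, Proc. Natl. Acad. Sci. USA, 75 (1978), pp. 4673–4674.

[6] B. S. Goh, *Necessary conditions for singular extremals involving multiple control variables*, SIAM J. Control, 4 (1966), pp. 716–731.

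[7] W. W. Hager, J. Liu, S. Mohapatra, A. V. Rao, and X.-S. Wang, *Convergence rate for a Gauss collocation method applied to constrained optimal control*, arXiv:1607.02798.

[8] M. I. Krastanov and V. M. Veliov, *High-order approximations to nonholonomic affine control systems*, in Large-Scale Scientific Computing, Lecture Notes in Comput. Sci. 5910, Springer, Berlin, 2010.

[9] H. W. J. Lee, K. L. Teo, V. Rehbock, and L. S. Jennings, *Control parametrization enhancing technique for optimal discrete-valued control problems*, Automatica, 35 (1999), pp. 1401–1407.

[10] Q. Ni, C. Ling, L. Qi, and K. L. Teo, *A truncated projected Newton-type algorithm for large-scale semi-infinite programming*, SIAM J. Optim., 16 (2006), pp. 1137–1154.

[11] S. Sager, H. G. Bock, and M. Diehl, *The integer approximation error in mixed-integer optimal control*, Math. Program., 133 (2012), pp. 1–23.

[12] W. Stromquist and D. R. Woodall, *Sets on which several measures agree*, J. Math. Anal. Appl., 108 (1985), pp. 241–248.

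[13] H. J. Sussmann and W. Liu, *Limits of highly oscillatory controls and the approximation of general paths by admissible trajectories*, in Proc. 30th IEEE Conference on Decision and Control, 1991, pp. 437–442.

[14] K. L. Teo, C. J. Goh, and K. H. Wong, *A Unified Computational Approach to Optimal Control Problems*, Longman Scientific and Technical, 1991.

[15] R. Vasudevan, H. Gonzalez, R. Bajcsy, and S. S. Sastry, *Consistent approximations for the optimal control of constrained switched systems*, arXiv:1208.0062.

[16] V. M. Veliov, *Second-order discrete approximation to linear differential inclusions*, SIAM J. Numer. Anal., 29 (1992), pp. 439–451.

[17] V. M. Veliov, *On the time-discretization of control systems*, SIAM J. Control Optim., 35 (1997), pp. 1470–1486.

[18] V. M. Veliov, *On the relationship between continuous- and discrete-time control systems*, Cent. Eur. J. Oper. Res., 18 (2010), pp. 511–523.

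[19] M. I. Zelikin and L. F. Zelikina, *The deviation of a functional from its optimal value under chattering decreases exponentially as the number of switchings grows*, Differential Equations, 35 (1999).
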